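\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the step count for re-stabilization\\ in a one-to-one labor market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable matching in a one-to-one labor market with strict preferences. A worker who does not hold her best stable job resigns, and a vacancy chain runs until she gets a better one. Bonifacio, Gui\~naz\'u, Juarez, Neme and Oviedo (2024) express the length of this chain through the sizes of cycles in preferences, assuming that all acceptable pairs are stable. We prove their theorem by one short induction. If the first cycle that the chain runs into is carried out before the resignation, the new chain merges with the old one, and the number of stages saved is the size of that cycle minus one. The same induction shows that, without the assumption on acceptable pairs, the length exceeds their expression by exactly twice the number of unstable pairs that the chain forms.
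\end{abstract}

\section{Introduction}

Vacancy chains have been a standard description of how a two-sided market recovers stability since \cite{BRR}. The chain usually starts with a retirement or with the opening of a position. \cite{BGJNO} study a chain that starts with no change in the population: a worker leaves her job because some other stable matching would give her a better one.

Their question is how long she must wait. Her former employer hires the best worker willing to move, the firm that loses this worker does the same, and so on until she is hired by a firm that she prefers to the one she left. The final matching is stable, so it can also be reached from the initial one through a sequence of cycles in preferences $\sigma^1,\dots,\sigma^k$. Their main result (Theorem~3 in their paper) says that, if all acceptable pairs are stable, the chain has $|\sigma^k|+\sum_{i<k}(|\sigma^i|-1)$ links.

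In this paper, we give a shorter proof of that result. The original proof, the only one we know of, removes the cycles of an arbitrary sequence one at a time. It needs seven lemmas to locate the pairs of the chain in the cycles and to compare chains under different reduced preferences. It also needs a separate proof that the chain ends in a stable matching, and a theorem of \cite{G} that assigns stable pairs to cycles. We too remove one cycle at a time, but we let the chain choose it. If $\sigma$ is the first cycle that the chain runs into, then the chains started before and after carrying out $\sigma$ arrive at \emph{the same state}, the former $|\sigma|-1$ stages later than the latter. What happens after that state never has to be examined. Termination, stability and the count then follow together, and none of the auxiliary results just listed is needed. Besides textbook facts, we use one lemma with a four-line proof.

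The tools come from the literature on computing stable matchings. The chain is the ``breakmarriage'' operation of \cite{MW}, with only accepted offers counted. Finding a cycle by following second choices until someone repeats goes back to \cite{I} and \cite{IL}.\footnote{In that literature, cycles in preferences are usually called rotations.} The closest idea is due to \cite{G}, who finds all cycles by interrupting breakmarriage at a repetition, extracting a cycle, and resuming. This device also appears in \cite{AKL} and \cite{CT}, as does the distinction between a repeated worker who keeps her earlier offer and one who drops it. We also use, and reprove, the known fact that a cycle does not move a worker past a stable partner \citep[see][]{GI}. Our contribution is to turn these ideas into a recursion for the length of the chain. The recursion gives the short proof, and also an exact count for markets with unstable acceptable pairs, for which \cite{BGJNO} give a lower bound.

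Section~\ref{model} sets up the model and Section~\ref{algorithm} recalls the algorithm. Section~\ref{counting} states the counting theorem, and Section~\ref{final} comments on it. Its proof is in Appendix~\ref{proofs}. Appendix~\ref{further} drops the assumption that acceptable pairs are stable.

\section{Model and preliminaries}\label{model}

We keep the notation of \cite{BGJNO}. A market has finite disjoint sets of \emph{firms} $F$ and \emph{workers} $W$, and a profile $P$ of strict preferences. The relation $P_a$ of agent $a$ ranks the other side of the market together with the option $\emptyset$ of staying unmatched, and $R_a$ is its weak version. A pair $(w,f)$ is \textbf{acceptable} if $fP_w\emptyset$ and $wP_f\emptyset$.

A \textbf{matching} $\mu$ is a set of disjoint worker-firm pairs, and $\mu(a)$ denotes the partner of $a$, or $\emptyset$ if there is none. It is \textbf{stable} if its pairs are acceptable and no pair $(w,f)$ has both $fP_w\mu(w)$ and $wP_f\mu(f)$. Let $S(P)$ be the set of stable matchings. A \textbf{stable pair} is a pair that belongs to some stable matching.

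Agent $a$ \textbf{prefers $\boldsymbol\lambda$ to $\boldsymbol\mu$} if $\lambda(a)P_a\mu(a)$. We write $\mu R_F\lambda$ if $\mu(f)R_f\lambda(f)$ for every firm $f$, and $\mu P_F\lambda$ if in addition $\mu\neq\lambda$. One stable matching, denoted by $\mu_W$, is the best in $S(P)$ for every worker and the worst for every firm \citep{GS,RS}. We use the Decomposition Lemma \citep[Corollary 2.21]{RS}.

\begin{proposition}\label{decomposition}
Let $\mu,\lambda\in S(P)$. Each of $\mu$ and $\lambda$ maps the set of workers who prefer $\lambda$ to $\mu$ onto the set of firms that prefer $\mu$ to $\lambda$.
\end{proposition}

\subsection{The reduction procedure}

Let $\mu,\nu\in S(P)$ with $\mu R_F\nu$. The \textbf{reduced profile} $P^{\mu,\nu}$ keeps a pair $(w,f)$ on the lists of $w$ and $f$ exactly when
\[
\mu(f)\,R_f\,w\,R_f\,\nu(f)\qquad\text{and}\qquad \nu(w)\,R_w\,f\,R_w\,\mu(w).
\]
The surviving entries stay in their original order, and all others become unacceptable. We abbreviate $P^{\mu,\mu_W}$ to $P^\mu$. Replacing $\mu$ or $\nu$ by a stable matching between them can only shorten the lists.

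\begin{remark}\label{survive}
If $fP_w\mu(w)$, then $(w,f)$ is acceptable under $P^{\mu,\nu}$ if and only if $wR_f\nu(f)$. Indeed, $fP_w\mu(w)$ implies $\mu(f)P_fw$ because $\mu$ is stable, and $wR_f\nu(f)$ implies $\nu(w)R_wf$ because $\nu$ is stable.
\end{remark}

\begin{example}\label{ex}
Take the following lists of acceptable partners, best first:
\[
\begin{array}{l@{\qquad\qquad}l}
P_{f_1}:w_1,w_2 & P_{w_1}:f_4,f_1\\
P_{f_2}:w_2,w_3 & P_{w_2}:f_1,f_4,f_2\\
P_{f_3}:w_3,w_4 & P_{w_3}:f_2,f_3\\
P_{f_4}:w_4,w_2,w_1 & P_{w_4}:f_3,f_4
\end{array}
\]
Describe a matching by the partners of $f_1,\dots,f_4$. The stable matchings are
\[
\mu=(w_1,w_2,w_3,w_4),\quad \mu'=(w_1,w_3,w_4,w_2),\quad \mu_W=(w_2,w_3,w_4,w_1).
\]
Here $P^\mu=P$, and all nine acceptable pairs are stable.\hfill$\Diamond$
\end{example}

\section{Algorithm}\label{algorithm}

Table~\ref{table} restates the algorithm of \cite{BGJNO}. Its \textbf{state} is a pair $(h,f)$, where $f$ is the vacant firm and $h(w)$ is the most recent employer of worker $w$. For the resigning worker $w^0$, this is the firm she left, so she too accepts only improvements on $h$.\footnote{In their notation, the state after a non-final stage $t$ is $f=f^t$, $h(w^0)=\mu(w^0)$, and $h(w)=\nu^t(w)$ for $w\neq w^0$. The candidates at the next stage form their set $W^{t+1}$.} We call the execution with inputs $P^\mu$ and $w^0$ the \textbf{run from $\boldsymbol\mu$}, and write $A(P^\mu,w^0)$ for the set of pairs that it forms. That the run is well defined and stops will be proved together with the count.

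\begin{table}[ht]
\centering
\begin{tabular}{l p{0.78\textwidth}}
\hline\hline
\textbf{Input} & $P^\mu$, where $\mu\in S(P)$, and a worker $w^0$ with $\mu(w^0)\neq\mu_W(w^0)$.\\[4pt]
\textbf{Start} & $h(w)=\mu(w)$ for all $w\in W$, $\;f=\mu(w^0)$, $\;A=\emptyset$.\\[4pt]
\textbf{Stage} & The candidates are the workers $w$ with $fP^\mu_w h(w)$.\\
& Firm $f$ hires its best candidate $v$, and $(v,f)$ is added to $A$.\\
& The values of $h(v)$ and $f$ are exchanged.\\
& If $v=w^0$, stop. Otherwise, begin a new stage.\\[4pt]
\textbf{Output} & The set $A$ and the matching $\nu$ given by $\nu(w)=h(w)$.\\
\hline\hline
\end{tabular}
\caption{The re-stabilization algorithm.}\label{table}
\end{table}

\begin{remark}\label{state}
Two properties can be read off the table.
\begin{enumerate}
\item[(i)] Each hire strictly improves $h(v)$. Hence $h(w)R_w\mu(w)$ for all $w$ throughout the run, no pair is formed twice, and $|A(P^\mu,w^0)|$ is the number of stages.
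\item[(ii)] By (i) and Remark~\ref{survive}, the set of candidates is
\[
C(h,f)=\{w\in W: fP_wh(w)\text{ and }wR_f\mu_W(f)\}.
\]
This expression does not involve $\mu$. So two runs with the same $w^0$ that reach the same state coincide from then on, even if they started from different stable matchings.
\end{enumerate}
\end{remark}

\noindent\textbf{Example \ref{ex} (continued).} Let $w^0=w_1$. The pairs formed are, in order,
\[
\begin{array}{ll}
\text{from }\mu: & (w_2,f_1),\ (w_3,f_2),\ (w_4,f_3),\ (w_1,f_4);\\
\text{from }\mu': & (w_2,f_1),\ (w_1,f_4).
\end{array}
\]
The first run after three stages and the second run after one stage are in the same state: $w_2,w_3,w_4$ work for $f_1,f_2,f_3$, and $f_4$ is vacant.\hfill$\Diamond$

\section{Counting steps for re-stabilization}\label{counting}

We first recall cycles and the two classical facts about them that we need. Then we state the count.

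\subsection{Cycles in preferences}

\begin{definition}
Let $\mu,\nu\in S(P)$ with $\mu P_F\nu$. A \textbf{cycle} for $P^{\mu,\nu}$ is a set of pairs $\sigma=\{(w_{i+1},f_i):0\le i\le r\}$, where $w_0,\dots,w_r$ are distinct and $w_{r+1}=w_0$, such that for each $i$ we have $w_i=\mu(f_i)\neq\nu(f_i)$ and $w_{i+1}$ is the second entry of $P^{\mu,\nu}_{f_i}$. The \textbf{cyclic matching} $\mu_\sigma$ is obtained from $\mu$ by replacing the pairs $(w_i,f_i)$ with those of $\sigma$.
\end{definition}

Passing from $\mu$ to $\mu_\sigma$ helps the workers of $\sigma$, hurts its firms, and affects nobody else. A \textbf{sequence of cycles generated from $\boldsymbol\mu$ to $\boldsymbol\nu$} is a sequence $\sigma^1,\dots,\sigma^k$ for which there are stable matchings $\mu=\mu^0,\dots,\mu^k=\nu$ such that $\sigma^i$ is a cycle for $P^{\mu^{i-1},\nu}$ and $\mu^i=\mu^{i-1}_{\sigma^i}$.

The next theorem is due to \cite{IL} and \cite{G}; see also \citet[Section 2.5]{GI}.\footnote{Part (ii) is usually stated for the firm-optimal and worker-optimal stable matchings. The form given here is that statement for the market $P^{\mu,\nu}$. \cite{BGJNO} also take both parts as known.}

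\begin{theorem}\label{classical}
Let $\mu,\nu\in S(P)$ with $\mu P_F\nu$.
\begin{enumerate}
\item[(i)] If $\sigma$ is a cycle for $P^{\mu,\nu}$, then $\mu_\sigma\in S(P)$.
\item[(ii)] Any two sequences of cycles generated from $\mu$ to $\nu$ are reorderings of each other.
\end{enumerate}
\end{theorem}

\begin{remark}\label{restrict}
Let $\sigma$ be a cycle for $P^\mu$, and let $\nu\in S(P)$ satisfy $\mu_\sigma R_F\nu$. Then $\sigma$ is also a cycle for $P^{\mu,\nu}$: its pairs survive by Remark~\ref{survive}, so they are still second entries.
\end{remark}

\noindent\textbf{Example \ref{ex} (continued).} The cycle $\sigma^1=\{(w_3,f_2),(w_4,f_3),(w_2,f_4)\}$ leads from $\mu$ to $\mu'$, and $\sigma^2=\{(w_2,f_1),(w_1,f_4)\}$ leads from $\mu'$ to $\mu_W$.\hfill$\Diamond$

\subsection{Counting steps}

Our only lemma is a standard observation. If a stable matching improves on $\mu$ for some worker, then it also does so for the worker who is next in line for her job.

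\begin{lemma}\label{next}
Let $\mu,\lambda\in S(P)$, and let $w$ be a worker who prefers $\lambda$ to $\mu$. Then $f=\mu(w)$ is a firm, the list $P^\mu_f$ has a second entry $v$, and
\[
\lambda(v)\,R_v\,f\,P_v\,\mu(v).
\]
In particular, $v$ also prefers $\lambda$ to $\mu$.
\end{lemma}

We can now state the theorem of \cite{BGJNO}.

\begin{theorem}\label{main}
Let $\mu\in S(P)$ and let $w^0\in W$ satisfy $\mu(w^0)\neq\mu_W(w^0)$. Assume that every pair acceptable under $P^\mu$ is stable. Then the run from $\mu$ is well defined and stops at a matching $\nu\in S(P)$ with $\mu P_F\nu$, and
\begin{equation}\label{count}
|A(P^\mu,w^0)|=|\sigma^k|+\sum_{i=1}^{k-1}\bigl(|\sigma^i|-1\bigr)
\end{equation}
for every sequence of cycles $\sigma^1,\dots,\sigma^k$ generated from $\mu$ to $\nu$.
\end{theorem}

The assumption holds if all acceptable pairs of the market $P$ are stable. It also holds if this is true of the market $P^\mu$, since $S(P^\mu)\subseteq S(P)$ \citep{RS}.

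\medskip
\noindent\textbf{Example \ref{ex} (continued).} The run from $\mu'$ has $|\sigma^2|=2$ stages. The run from $\mu$ has $|\sigma^1|-1=2$ more, for a total of four.\hfill$\Diamond$

\section{Final remarks}\label{final}

The proof shows where each ``$-1$'' in \eqref{count} comes from. The chain enters a cycle other than the last when one of its workers is hired from outside the cycle. The vacancy then travels around the cycle, and this worker turns down the offer that would close it, because she already holds a better one. Only the last cycle is closed, by $w^0$ herself.

The assumption on acceptable pairs is used once, to show that the outside offer is the better of the two. If it is the worse, then it formed an unstable pair, and the chain takes two extra stages. This gives the exact count in Appendix~\ref{further}. All our results concern one-to-one markets: \cite{BGJNO} show by example that \eqref{count} can fail in many-to-one markets.

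\appendix

\section{Proofs}\label{proofs}

By Remark~\ref{survive}, the set $C(\mu,f)$ consists of the entries of $P^\mu_f$ other than $\mu(f)$. So the second entry of $P^\mu_f$ is the best worker for $f$ in $C(\mu,f)$.

\begin{proof}[Proof of Lemma \ref{next}]
By Proposition~\ref{decomposition}, $f$ is a firm and $\lambda(f)$ is a worker who prefers $\lambda$ to $\mu$. Since $\lambda(f)R_f\mu_W(f)$, this worker belongs to $C(\mu,f)$. Hence $v$ exists, $fP_v\mu(v)$, and $vR_f\lambda(f)$. The last relation and the stability of $\lambda$ give $\lambda(v)R_vf$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The right-hand side of \eqref{count} equals $1+\sum_{i=1}^k(|\sigma^i|-1)$. By Theorem~\ref{classical}(ii), it is therefore enough to prove \eqref{count} for one sequence. We fix $w^0$ and use strong induction on the number of stable matchings below $\mu$ in the order $P_F$.

Put $x_0=w^0$. Given $x_i$, let $g_i=\mu(x_i)$ and let $x_{i+1}$ be the second entry of $P^\mu_{g_i}$. By Lemma~\ref{next} with $\lambda=\mu_W$, every $x_i$ is defined and prefers $\mu_W$ to $\mu$. Consider the first repetition: $x_0,\dots,x_m$ are distinct and $x_{m+1}=x_j$ for some $j\le m$. Then
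\[
\sigma=\{(x_{i+1},g_i):j\le i\le m\}
\]
is a cycle for $P^\mu$ with $|\sigma|=m-j+1$. By Theorem~\ref{classical}(i), $\mu'=\mu_\sigma$ is stable.

In a run from $\mu$ or from $\mu'$ we always have $h(w)R_w\mu(w)$ for all $w$, so $C(h,g_i)\subseteq C(\mu,g_i)$. As $x_{i+1}$ is the best worker for $g_i$ in the larger set,
\begin{equation}\label{hire}
\text{if $g_i$ is vacant and $g_i\,P_{x_{i+1}}\,h(x_{i+1})$, then $g_i$ hires $x_{i+1}$.}
\end{equation}
The preference in \eqref{hire} holds whenever $h(x_{i+1})=\mu(x_{i+1})$. Thus the first $m$ stages of the run from $\mu$ form $(x_1,g_0),\dots,(x_m,g_{m-1})$ and lead to the state
\begin{equation}\label{merge}
h(x_i)=g_{i-1}\ \text{ for }1\le i\le m,\qquad h(w)=\mu(w)\ \text{ otherwise},\qquad f=g_m.
\end{equation}

\noindent\textbf{Case 1: $\boldsymbol{j=0}$.} By \eqref{hire}, firm $g_m$ now hires $x_0=w^0$. The run stops with $\nu=\mu'$ and $A(P^\mu,w^0)=\sigma$. By Remark~\ref{restrict}, $\sigma$ alone is a sequence generated from $\mu$ to $\nu$, and \eqref{count} holds for it.

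\medskip
\noindent\textbf{Case 2: $\boldsymbol{j\ge1}$.} The pair $(x_j,g_{j-1})$ is acceptable under $P^\mu$, so it belongs to some $\lambda\in S(P)$, and $x_j$ prefers $\lambda$ to $\mu$. Apply Lemma~\ref{next} to $x_j,\dots,x_m$ in turn. Since $x_{m+1}=x_j$, the last application gives $\lambda(x_j)R_{x_j}g_m$. As $\lambda(x_j)=g_{j-1}\neq g_m$, we obtain
\begin{equation}\label{better}
g_{j-1}\,P_{x_j}\,g_m=\mu'(x_j).
\end{equation}

The matching $\mu'$ agrees with $\mu$ on $x_0,\dots,x_{j-1}$, so $\mu'(w^0)\neq\mu_W(w^0)$. Every pair acceptable under $P^{\mu'}$ is acceptable under $P^\mu$. Hence the induction hypothesis applies to the run from $\mu'$, which stops at some $\nu\in S(P)$ with $\mu'P_F\nu$.

By \eqref{hire} and \eqref{better}, the first $j$ stages of the run from $\mu'$ form $(x_1,g_0),\dots,(x_j,g_{j-1})$ and leave $\mu'(x_j)=g_m$ vacant. For $j<i\le m$, worker $x_i$ is already with $g_{i-1}$ under $\mu'$. So this run is in state \eqref{merge} after $j$ stages, while the run from $\mu$ is there after $m$ stages. By Remark~\ref{state}, the run from $\mu$ is also well defined and stops at $\nu$, and
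\[
|A(P^\mu,w^0)|-|A(P^{\mu'},w^0)|=m-j=|\sigma|-1.
\]
By Remark~\ref{restrict}, placing $\sigma$ in front of the sequence obtained for $\mu'$ gives a sequence generated from $\mu$ to $\nu$. This adds $|\sigma|-1$ to the right-hand side of \eqref{count} as well, which completes the induction.
\end{proof}

\section{Further results}\label{further}

With one more case, the same induction covers every market of Section~\ref{model}.

\begin{theorem}\label{general}
Let $\mu\in S(P)$ and let $w^0\in W$ satisfy $\mu(w^0)\neq\mu_W(w^0)$. Then the run from $\mu$ is well defined and stops at a matching $\nu\in S(P)$ with $\mu P_F\nu$. If exactly $u$ pairs of $A(P^\mu,w^0)$ are not stable, then
\begin{equation}\label{exact}
|A(P^\mu,w^0)|=|\sigma^k|+\sum_{i=1}^{k-1}\bigl(|\sigma^i|-1\bigr)+2u
\end{equation}
for every sequence of cycles $\sigma^1,\dots,\sigma^k$ generated from $\mu$ to $\nu$.
\end{theorem}

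\begin{proof}
We repeat the induction of Theorem~\ref{main}, with the same notation. The assumption on acceptable pairs was used there only to derive \eqref{better} from the stability of the pair $(x_j,g_{j-1})$. The pairs of $\sigma$ are stable, because they belong to $\mu'$.

\medskip
\noindent\textbf{Case 1: $\boldsymbol{j=0}$.} As before, $\nu=\mu'$ and $A(P^\mu,w^0)=\sigma$. So $u=0$ and \eqref{exact} holds.

\medskip
\noindent\textbf{Case 2: $\boldsymbol{j\ge1}$ and \eqref{better} holds.} The runs from $\mu$ and $\mu'$ merge as before. The set $A(P^\mu,w^0)$ consists of $A(P^{\mu'},w^0)$ and $|\sigma|-1$ further pairs, all in $\sigma$. Passing from $\mu'$ to $\mu$ thus leaves $u$ unchanged and adds $|\sigma|-1$ to both sides of \eqref{exact}.

\medskip
\noindent\textbf{Case 3: $\boldsymbol{j\ge1}$ and \eqref{better} fails.} Then $(x_j,g_{j-1})$ is not stable, and $g_mP_{x_j}g_{j-1}$. By \eqref{hire}, in state \eqref{merge} firm $g_m$ hires $x_j$. After $m+1$ stages, the run from $\mu$ is therefore in the state
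\[
h(x_i)=g_{i-1}\ \text{ for }1\le i<j,\qquad h(w)=\mu'(w)\ \text{ otherwise},\qquad f=g_{j-1}.
\]
By \eqref{hire} again, the run from $\mu'$ is in this state after $j-1$ stages. Hence both runs stop at the same $\nu$, and $A(P^\mu,w^0)$ is the disjoint union of $A(P^{\mu'},w^0)$, $\sigma$ and $\{(x_j,g_{j-1})\}$. Passing from $\mu'$ to $\mu$ raises $u$ by one, so it adds $|\sigma|+1=(|\sigma|-1)+2$ to both sides of \eqref{exact}.
\end{proof}

Consequently, \eqref{count} holds if and only if every pair formed by the run is stable. Since $u\ge0$, we also recover the lower bound in Appendix~B.1 of \cite{BGJNO}. Their Example~2 has three cycles of size two and a run that forms one unstable pair. Formula \eqref{exact} gives $2+1+1+2=6$ stages, which is the number they compute.

\end{document}
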